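\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Sy}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dom}{\mathrm{dom}\,}

\begin{document}

\title{Max-Det Matrix Completion Can Take Linearly Many Newton Steps,\\ Even Near the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large graphical lasso problems can often be reduced, by thresholding, to a maximum determinant matrix completion (MDMC) problem. Zhang, Fattahi and Sojoudi solve its dual by Newton's method on a chordal embedding, and obtain a linear running time by counting the number of Newton steps as essentially constant. This paper shows that the worst-case number is $\Theta(n)$, and that no choice of step sizes reduces it. For every $\delta>0$, we construct $n\times n$ instances on which thresholding is exact, and on which the data, the initial estimator and the solution all lie within $\delta$ of the identity in spectral norm. On these instances, every sequence of positive step sizes leaves an optimality gap of $\Omega(n)$ after $\Omega(n)$ steps. We also prove linear lower bounds for a graph of treewidth three with two fill edges, and for backtracking line search on banded, near-identity data, where the running time is therefore quadratic. An outer path-following loop needs $\Omega(\sqrt n)$ steps under every parameter schedule, which is tight up to a factor of $\sqrt{\log n}$.
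\end{abstract}

\section{Introduction}

Consider an $n\times n$ symmetric matrix $C$, obtained by soft-thresholding a sample covariance matrix, and let $G$ be its sparsity pattern. The \emph{maximum determinant matrix completion} (MDMC) problem asks for
\begin{equation}
\hat X=\arg\min\{\tr CX-\log\det X:\ X\succ0,\ X_{i,j}=0\ \ \forall(i,j)\notin G\}.\label{eq:mdmc}
\end{equation}
Under suitable conditions, $\hat X$ coincides with the \emph{graphical lasso} estimator~\cite{FHT} of the inverse covariance matrix~\cite{Soj,FS,ZFS}. A nonsmooth problem in $O(n^2)$ variables is then replaced by a smooth one in $|G|$ variables.

Zhang, Fattahi and Sojoudi~\cite{ZFS} used this reduction to solve problems with $n=200{,}000$ on a laptop. When $G$ has a chordal embedding with $O(n)$ edges, they state a running time of
\begin{equation}
O(n\cdot\log\epsilon^{-1}\cdot\log\log\epsilon^{-1})\label{eq:claim}
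\end{equation}
for accuracy $\epsilon$. The last factor counts Newton steps. We determine how this count depends on $n$ in the worst case.

\subsection{Chordal embedding, the dual problem, and Newton's method}

Let $\tilde G\supset G$ be a chordal pattern, and call $F=\tilde G\setminus G$ the \emph{fill}. Take a symmetric matrix $Y$ supported on $F$, such that the entries of $C+Y$ on $\tilde G$ have a positive definite completion. There is a unique $X(Y)\succ0$ supported on $\tilde G$ whose inverse is such a completion~\cite{GJSW}. Up to an additive constant and a linear change of variables, the dual objective of~\cite{ZFS} is
\[
g(Y)=\log\det X(Y),\qquad\nabla g(Y)=-P_F(X(Y)),
\]
where $P_F$ sets the entries outside $F$ to zero. It is a self-concordant barrier with parameter $n$ and positive definite Hessian~\cite{NN,ADV}. Its minimizer $\hat Y$ satisfies $X(\hat Y)=\hat X$. The algorithm of~\cite{ZFS} is the iteration
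\begin{equation}
Y_0=0,\qquad Y_{k+1}=Y_k-\alpha_k\nabla^2g(Y_k)^{-1}\nabla g(Y_k),\label{eq:newton}
\end{equation}
with the linear systems solved by conjugate gradients (CG) and $\alpha_k$ chosen by backtracking.

The classical analysis~\cite[Section~9.6.4]{BV} bounds the number of steps by
\begin{equation}
O(\phi_{\max}+\log\log\epsilon^{-1}),\qquad\phi_{\max}=g(0)-g(\hat Y).\label{eq:upper}
\end{equation}
The figure (\ref{eq:claim}) treats $\phi_{\max}$ as a constant. This quantity is additive over connected components, so it can be of order $n$. That alone does not make the algorithm slow, because (\ref{eq:upper}) is usually a large overestimate: \cite{ZFS}~reports at most 20--30 steps in practice. Moreover, heavy thresholding moves $C$ towards a diagonal matrix. One might therefore hope that a finer analysis, or a better line search, gives a step count independent of $n$ whenever $C$ and $\hat X$ are close to the identity.

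\subsection{Main results}

Our first result rules this out. For every $\delta>0$, there are instances with
\[
\|C-I\|\le\delta,\qquad\|X(0)-I\|\le\delta,\qquad\|\hat X-I\|\le\delta,
\]
that meet all the thresholding conditions of~\cite{ZFS}, and on which (\ref{eq:newton}) needs $\Omega(n)$ steps. The bound holds for \emph{every} sequence of positive step sizes, including steps longer than one and sequences planned with knowledge of the solution. It matches (\ref{eq:upper}) up to a constant factor.

Second, we turn to sparse embeddings. The same linear bound holds on a graph of treewidth three with two fill edges. For backtracking line search, it holds on matrices that are both near the identity and banded. Hence the constant in (\ref{eq:claim}) cannot be made independent of the instance: on this class, the algorithm takes $\Omega(n^2)$ time.

Third, we examine the outer path-following loop that~\cite{ZFS} mentions as a safeguard. It is known to reduce the count to $O(\sqrt{n\log n})$. We prove that it cannot go below $\Omega(\sqrt n)$, even with long steps and with no requirement to stay near the central path.

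Section~\ref{sec:bounds} states the theorems, and Section~\ref{sec:construction} describes the main construction.

\subsection{Related Work}

\textbf{Algorithms for MDMC.} Newton's method on a chordal embedding was developed by Dahl, Vandenberghe and Roychowdhury~\cite{DVR} and by Andersen, Dahl and Vandenberghe~\cite{ADV}. These papers and~\cite{ZFS} concentrate on the cost of one step. We know of no published lower bound on the number of steps that grows with $n$.

\textbf{Newton's method on self-concordant functions.} The bound (\ref{eq:upper}) goes back to Nesterov and Nemirovskii~\cite{NN}. Ivanova and Hildebrand~\cite{IH} proved that the classical damped step is optimal for the worst-case decrease in a single iteration. That leaves open how a line search performs over a whole run on a fixed function. Dvurechensky and Nesterov~\cite{DN} showed that path-following replaces $\phi_{\max}$ by its square root, up to a logarithm. Our examples show that this gap between the two methods is real for MDMC.

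\textbf{Lower bounds for interior-point methods.} The closest precedent is Powell's proof~\cite{Pow} that Karmarkar's algorithm with exact line search can take linearly many iterations on a polygon approximating a circle; see also~\cite{BL}. The idea that a curved boundary forces short steps comes from there. The use of repeated constraints to press a central path against the boundary comes from Deza, Nematollahi and Terlaky~\cite{DNT}. Todd and Ye~\cite{TY} proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods, and Riemannian distance gives lower bounds for short-step methods~\cite{NT}. The exponential bounds of~\cite{ABGJ} use coefficients of enormous size. Our main bound differs from these in covering all positive step sizes, and in applying to completion problems that start arbitrarily close to the solution in spectral norm.

\subsection*{Notations}

We write $\Sy^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $J$ for the all-ones matrix. Sparsity patterns are identified with graphs. A sequence of step sizes is \emph{admissible} if it is positive and keeps the iterates in $\dom g$.

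\section{\label{sec:bounds}Lower bounds on the number of Newton steps}

We first name the favorable properties that our instances will have.

\begin{defn}\label{def:benign}
Let $0<\delta<1$. A matrix $C\in\Sy^n$ with unit diagonal and sparsity pattern $G$ is \textbf{$\delta$-benign} if:
\begin{enumerate}
\item $G$ has a unique chordal embedding $\tilde G$ with the fewest edges, and the minimum degree ordering produces it;
\item with this embedding, $\|C-I\|$, $\|X(0)-I\|$ and $\|\hat X-I\|$ are at most $\delta$;
\item $C$ is \textbf{sign-consistent}~\cite{FS}, meaning that $C_{i,j}\hat X_{i,j}<0$ on every edge of $G$.
\end{enumerate}
\end{defn}

Identity matrices are benign, and so are direct sums of benign matrices. Every benign $C$ comes from a weighted graphical lasso problem for which thresholding is exact. To see this, put a small weight $\lambda$ on the edges of $G$ and weight $1$ on the other off-diagonal entries. Let the sample covariance be $C$ with each edge entry moved away from zero by $\lambda$. This matrix is positive definite and thresholds to $C$. The first two conditions of~\cite[Theorem~2]{ZFS} are positive definiteness and sign-consistency. The third asks that the completed entries of certain correlation matrices be at most $1$ in magnitude, which is automatic.

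For a benign matrix, $g(\hat Y)\ge0$ by Hadamard's inequality. Also $g(0)\le-\log\det C$, because $X(0)^{-1}$ has the largest determinant among all completions. So $\phi_{\max}=O(n)$, and backtracking takes $O(n+\log\log\epsilon^{-1})$ steps. Our main theorem matches the first term.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$ there is a $c>0$ such that, for all sufficiently large $n$, some $\delta$-benign $C\in\Sy^n$ has the following property. For every admissible sequence of step sizes, the iterates (\ref{eq:newton}) satisfy
\begin{equation}
g(Y_k)-g(\hat Y)\ge cn\qquad\text{for all }k\le cn.\label{eq:lower}
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

These matrices are dense, but padding makes them sparse.

\begin{cor}\label{cor:sparse}
There are $\delta$-benign matrices with $|\tilde G|=O(n)$ on which every admissible sequence needs $\Omega(\sqrt n)$ steps to reach $g(Y_k)-g(\hat Y)\le1$.
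\end{cor}
\begin{proof}
Take the direct sum of an identity matrix and an instance of order $\lfloor\sqrt n\rfloor$ from Theorem~\ref{thm:main}.
\end{proof}

The next two theorems recover the full linear bound on graphs of bounded treewidth. The first keeps arbitrary step sizes. Its matrix $C$ is indefinite, but is positive definite on every clique of $\tilde G$, which is all that (\ref{eq:newton}) needs.

\begin{thm}\label{thm:book}
There is a $c>0$ such that, for all sufficiently large $n$, some sign-consistent $C\in\Sy^n$ with unit diagonal has the following properties. Its pattern satisfies item~1 of Definition~\ref{def:benign}, and $\tilde G$ has treewidth three and two fill edges. Moreover, $0\in\dom g$, $\phi_{\max}=O(n)$, and (\ref{eq:lower}) holds for every admissible sequence of step sizes.
\end{thm}

The second keeps benign data, and uses the line search of~\cite{ZFS}. Given $\gamma\in(0,1/2)$ and $\rho\in(0,1)$, this rule accepts the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ that achieves a fraction $\gamma$ of the decrease predicted by the gradient.

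\begin{thm}\label{thm:band}
For every $\delta,\gamma,\rho$ there are constants $c>0$ and $n_0$ such that, for all sufficiently large $n$, some $\delta$-benign $C\in\Sy^n$ of bandwidth at most $n_0$ makes the backtracking iterates satisfy (\ref{eq:lower}).
\end{thm}
\begin{proof}[Proof of Theorems~\ref{thm:book} and~\ref{thm:band}]
See Appendix~\ref{app:sparse}.
\end{proof}

Finally, a path-following loop tracks the curve $\nabla g(Y)=\tau\nabla g(0)$ from $\tau=1$ to $\tau=0$, using the iteration
\begin{equation}
Y_0=0,\qquad Y_{k+1}=Y_k-\alpha_k\nabla^2g(Y_k)^{-1}\big[\nabla g(Y_k)-\tau_k\nabla g(0)\big].\label{eq:path}
\end{equation}

\begin{thm}\label{thm:path}
The matrices in Theorem~\ref{thm:main} can be chosen so that the following also holds. For all $\alpha_k\in(0,1]$ and $\tau_k\in[0,1]$ that maintain $g(Y_k)\le g(0)$, the iterates (\ref{eq:path}) satisfy $g(Y_k)-g(\hat Y)\ge cn$ for all $k\le c\sqrt n$.
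\end{thm}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

The scheme of~\cite[Theorem~6]{DN} belongs to this class. It reaches the region of quadratic convergence in $O(\sqrt{\phi_{\max}\log(D\phi_{\max})})$ steps, where $D$ is the diameter of the initial sublevel set in the norm of $\nabla^2g(0)$. For a benign matrix, $\|\nabla^2g(0)\|\le\|X(0)\|^2$ and feasible matrices $Y$ have entries in $[-1,1]$, so $D=O(n)$. The resulting upper bound is $O(\sqrt{n\log n})$.

\begin{rem}
The theorems concern exact Newton directions in exact arithmetic. On the instances of Theorems~\ref{thm:main}, \ref{thm:book} and~\ref{thm:path}, CG finds these directions in at most two iterations. We make no claim about directions obtained by stopping CG early, or about unrelated algorithms. The constants $c$ are very small and have not been optimized. Theorem~\ref{thm:band}, unlike the others, tunes one parameter so that an iterate lands exponentially close to the boundary.
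\end{rem}

\section{\label{sec:construction}Proposed Construction}

This section builds the matrices of Theorem~\ref{thm:main}. The construction rests on three observations.

\textbf{1. A curved boundary of small weight traps Newton's method.} Suppose that the objective is $q$ times a smooth function $h$, plus the barrier of one curved boundary, and that the Newton direction of $h$ points across this boundary. The iterates are then driven to within $O(1/q)$ of it. From there, a step of length $\ell$ loses order $\ell^2$ of clearance and regains only $O(\ell/q)$.

\textbf{2. Extra vertices shift eigenvalues one at a time.} Attaching a vertex to a clique along an eigenvector shifts one term of the log-determinant, and the new edges are automatically sign-consistent. This lets us prescribe $h$. Attaching a vertex along a combination of two eigenvectors creates a curved boundary.

\textbf{3. An outlying eigenvalue brings the boundary close.} The top eigenvalue of a Paley graph on $p$ vertices exceeds the others by a factor of about $\sqrt p$. If the fill contains this graph, then a small error in the Newton direction is amplified enough to reach the boundary, even though the start and the solution are both near the identity.

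\subsection{A curved boundary forces $\Omega(q)$ steps}

We begin in the plane, with coordinates $(u,v)$. Given a smooth function $\theta$ and numbers $L,d_0>0$, define
\[
d=v-\theta(u),\qquad T=\{(u,v):0\le u\le L,\ 0<d\le d_0\}.
\]
Let $g$ be a convex function whose open domain contains $T$ but no point of the curve $\{d=0,\ 0\le u\le L\}$. Suppose that
\[
g=q\,h-\log d\quad\text{near }T,\qquad\nabla^2h\succ0\quad\text{on }T.
\]
We express the derivatives of $h$ in the basis $t_1=(1,\theta'(u))$, $t_2=(0,1)$:
\begin{gather*}
f_i=-t_i^T\nabla h,\qquad m_{ij}=t_i^T(\nabla^2h)t_j,\\
D_1=m_{22}f_1-m_{12}f_2,\qquad D_2=m_{11}f_2-m_{12}f_1.
\end{gather*}
The Newton direction of $h$ alone is then $(D_1t_1+D_2t_2)/\det\nabla^2h$.

\begin{lem}\label{lem:jam}
Let $\Lambda,\mu>0$. Suppose that $1/\Lambda\le d_0\le\mu L/16$, and that throughout $T$,
\[
\theta'',\,f_1,\,D_1\in[1/\Lambda,\Lambda],\qquad|f_2|,\,|m_{ij}|\le\Lambda,\qquad D_2\le-\mu D_1.
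\]
There are $c,q_0>0$, depending only on $\Lambda,\mu,L$, with the following property. If $q\ge q_0$, then Newton's method on $g$, started at $(0,\theta(0)+d_0)$ with any admissible step sizes, stays in $T$ for its first $cq$ steps.
\end{lem}
\begin{proof}
See Appendix~\ref{app:jam}.
\end{proof}

\subsection{The dual objective on a split graph}

Suppose that $\tilde G$ consists of a clique, called the \emph{core}, and of mutually nonadjacent \emph{satellites}. Let $R$ be the core block of $C+Y$. Satellite $l$ has diagonal entry $1$, neighborhood $I_l$ in the core, and a vector $w_l$ of entries on $I_l$. Define
\[
z_l=(R_{I_l,I_l})^{-1}w_l,\qquad\pi_l=1-w_l^Tz_l.
\]
The following is a standard case of the chordal completion formula~\cite{GJSW,DVR}. In it, $R^{-1}$ and $z_l$ are padded with zeros, and $e_l$ is the $l$-th coordinate vector.

\begin{prop}\label{prop:split}
We have $Y\in\dom g$ if and only if $R\succ0$ and every $\pi_l>0$. In this case,
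\begin{equation}
X(Y)=R^{-1}+\sum_l\frac{(e_l-z_l)(e_l-z_l)^T}{\pi_l},\qquad g(Y)=-\log\det R-\sum_l\log\pi_l.\label{eq:split}
\end{equation}
\end{prop}
\begin{proof}
The conditions are necessary, since $\pi_l$ is a Schur complement within a clique. Conversely, let $x$ be a centered Gaussian vector on the core with covariance $R$. Give satellite $l$ the value $z_l^Tx$ plus independent Gaussian noise of variance $\pi_l$. The joint covariance agrees with $C+Y$ on $\tilde G$, and (\ref{eq:split}) is read off from the joint density.
\end{proof}

In particular, the entries of $X(Y)$ on the edges at satellite $l$ are $-z_l/\pi_l$. Their signs are opposite to those of $w_l$ whenever $w_l$ is an eigenvector of $R_{I_l,I_l}$.

\subsection{\label{sec:full}The full construction}

We choose, in this order, a small $a>0$, a large prime $p\equiv1\pmod4$, and a large integer $q$. A further parameter $b\in[a/p,a]$ equals $a$ except in the proof of Theorem~\ref{thm:band}.

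\textbf{The core.} Let $A$ be the adjacency matrix of the Paley graph on $p$ vertices, and let $\bar A=J-I-A$. This graph is strongly regular. Its eigenvalues are $(p-1)/2$, once, and $(-1\pm\sqrt p)/2$, each with multiplicity $(p-1)/2$~\cite{BH}. Let $\Pi=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The core has $N=2pq$ vertices. Its entries are partitioned by the supports of the twelve matrices
\[
\{I_q,\,J_q-I_q\}\otimes\{I_2,\,\Pi\}\otimes\{I_p,\,A,\,\bar A\}.
\]
Their span $\mathcal A$ is a commutative algebra. It has twelve joint eigenspaces, and consists of all matrices that act as a scalar on each of them. The fill $F$ will be the union of the supports of
\[
U=I_q\otimes\Pi\otimes I_p,\qquad V=\frac2{\sqrt p}\,I_q\otimes I_2\otimes A.
\]
We say that an eigenspace has \emph{type} $(s,j)$, with $s=\pm1$ and $j\in\{0,\pm1\}$, if $U$ acts on it as $s$ and $V$ acts on it as $\kappa_j$. The two eigenspaces of type $(s,j)$ have total dimension $pq\,\omega_j$. Here,
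\[
\kappa_0=\frac{p-1}{\sqrt p},\quad\kappa_{\pm1}=\pm1-\frac1{\sqrt p},\qquad\omega_0=\frac1p,\quad\omega_{\pm1}=\frac{p-1}{2p}.
\]
Two eigenspaces, of types $(\pm1,0)$, are the lines spanned by the unit vectors
\[
\phi_\pm=N^{-1/2}\,\mathbf 1_q\otimes(1,\pm1)^T\otimes\mathbf 1_p.
\]

\textbf{The satellites.} Define the $2p\times2p$ matrix
\begin{equation}
H=\frac1{1-3a}\Big(I+\frac b{\sqrt p}\,\Pi\otimes(A-\bar A)+\frac a{p^2}\,I_2\otimes\bar A\Big).\label{eq:H}
\end{equation}
On type $(s,j)$, the matrix $I_q\otimes H$ acts as $H_{s,j}=(1+bsj+\varepsilon_j)/(1-3a)$, where $|\varepsilon_j|\le a/(2p)$. Set
\begin{equation}
r_{s,j}=1+sa-1/H_{s,j}\ \in\ [a/2,\,11a/2].\label{eq:r}
\end{equation}
In each of the ten eigenspaces other than the lines of $\phi_\pm$, choose an orthonormal basis whose vectors have no zero entries. A generic basis works, because the projector onto the eigenspace lies in $\mathcal A$ and so has a constant positive diagonal. For each basis vector $\phi$ of type $(s,j)$, attach a satellite with $w=\sqrt{r_{s,j}}\,\phi$. Attach two more satellites, called \emph{hubs}, with
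\[
w=\sqrt{6a}\,(2\phi_+\pm\phi_-).
\]
There are $N$ satellites, each adjacent to the whole core. Collect their vectors as the columns of $W$, and put
\begin{equation}
C=\begin{bmatrix}I+E&W\\W^T&I\end{bmatrix},\qquad n=4pq.\label{eq:C}
\end{equation}
The matrix $E\in\mathcal A$ has $\|E\|\le1/q$, and vanishes exactly on the diagonal and on $F$. Its only purpose is to make the remaining core pairs into edges of $G$. We fix its signs in Appendix~\ref{app:benign}.

\begin{prop}\label{prop:plane}
The pattern of (\ref{eq:C}) satisfies item~1 of Definition~\ref{def:benign}, with $\tilde G=G\cup F$. The solution $\hat Y$ and all iterates of (\ref{eq:newton}) and (\ref{eq:path}) lie in the plane $\{uU+vV\}$. The iterates coincide with those for the restriction of $g$ to this plane.
\end{prop}
\begin{proof}
A nonadjacent core pair and a nonadjacent pair of satellites form a chordless four-cycle. So every chordal embedding contains all $N(p+1)/4$ edges of $F$, or all $\binom N2$ pairs of satellites. The first number is smaller, and $G\cup F$ is chordal. The minimum degree ordering eliminates satellites as long as two or more remain. The first elimination adds $F$, and no later one adds anything.

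If $Y=uU+vV$, then $R=I+E+Y\in\mathcal A$. By (\ref{eq:split}), the core block of $X(Y)$ is
\[
R^{-1}+R^{-1}\Big(\sum_l w_lw_l^T/\pi_l\Big)R^{-1}.
\]
The satellites of one eigenspace share the same $\pi_l$, and their matrices $w_lw_l^T$ sum to a multiple of its projector. The hubs also share the same $\pi_l$, and their matrices sum to $48a\,\phi_+\phi_+^T+12a\,\phi_-\phi_-^T$. Hence the core block lies in $\mathcal A$, and $\nabla g(Y)=-P_F(X(Y))$ lies in the plane. Differentiating along the plane shows that it is invariant under $\nabla^2g(Y)$, and therefore under $\nabla^2g(Y)^{-1}$. The remaining claims follow.
\end{proof}

\section{Conclusions}

Newton's method on the dual of MDMC takes $\Theta(n)$ steps in the worst case. Closeness to the identity, sign-consistency and the best possible step sizes do not change this, even in combination. With backtracking, a constant bandwidth does not change it either. Path-following improves the count to roughly $\sqrt n$, and no further. An explanation of the small step counts seen in practice must therefore use some other property of the data.

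One gap remains. For benign data with $|\tilde G|=O(n)$ and optimally chosen step sizes, we have only placed the worst-case count between $\Omega(\sqrt n)$ and $O(n)$.

\appendix

\section{\label{app:jam}Newton's method near a curved boundary}

We prove Lemma~\ref{lem:jam}. The constants $K,K_1,K_2$, and the meaning of ``large $q$'', depend only on $\Lambda,\mu,L$.

\subsection{The slope of the Newton direction}

At a point of $T$, write the Newton direction of $g$ as $\sigma t_1+\eta t_2$, and put $z=1/(qd)$. We have $t_1^T\nabla d=0$, $t_2^T\nabla d=1$, and
\[
\nabla^2(-\log d)=\frac{\nabla d\,\nabla d^T}{d^2}+\frac{\theta''}d\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
After division by $q$, the Newton system is therefore
\[
\begin{bmatrix}m_{11}+\theta''z&m_{12}\\m_{12}&m_{22}+qz^2\end{bmatrix}\begin{bmatrix}\sigma\\\eta\end{bmatrix}=\begin{bmatrix}f_1\\f_2+z\end{bmatrix}.
\]
Let $\mathcal D>0$ be its determinant. Cramer's rule gives
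\[
\mathcal D\sigma=D_1+qz^2f_1-m_{12}z,\qquad\mathcal D\eta=D_2+(m_{11}+\theta''f_2)z+\theta''z^2.
\]
Since $z\le(1+qz^2)/\sqrt q$, we have $|m_{12}z|\le\frac12(D_1+qz^2f_1)$ for large $q$. Hence
\[
\frac{1+qz^2}{2\Lambda}\le\mathcal D\sigma\le2D_1(1+\Lambda^2qz^2).
\]
Applying the arithmetic-geometric mean inequality to the term linear in $z$ gives $\mathcal D\eta\le-\frac\mu2D_1+K_1z^2$. It follows that $\sigma>0$ and, with $K_2=2\Lambda K_1$,
\begin{equation}
\frac\eta\sigma\le\frac{K_2}q-2S(d),\qquad S(d)=\frac{\mu/8}{1+\Lambda^2/(qd^2)}.\label{eq:slope}
\end{equation}
The function $S$ is positive and increasing. Choose $K$ so that
\[
\frac{\mu K^2}{16\Lambda^2}\ge K_2,\qquad\frac{8\Lambda^2}{\mu K}\le\frac L4.
\]
For large $q$, the first inequality gives $S(K/q)\ge K_2/q$. Thus
\begin{equation}
\eta/\sigma\le-S(d)\qquad\text{whenever }d\ge K/q.\label{eq:drift}
\end{equation}

\subsection{Counting the steps}

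Join consecutive iterates by segments, and follow the resulting path until it first leaves $T$. Because $\sigma>0$, we may parametrize it by $u$. On each segment, $d$ has initial derivative $\eta/\sigma$ and second derivative $-\theta''\le-1/\Lambda$.

If a segment starts with $d\ge K/q$, then $d$ decreases along it. If it starts with $d<K/q$, then $d$ stays below $(K+K_2L)/q$, which is less than $d_0$ for large $q$. The path never meets $d=0$, because $\dom g$ is convex. So it can leave $T$ only through $u=L$. Suppose that it reaches $u=L$ on its $k$-th segment.

Until $d$ first equals $K/q$, the path satisfies $d'\le-S(d)$. Indeed, this holds at the start of each segment by (\ref{eq:drift}), and both $d'$ and $S(d)$ decrease along the segment. Hence the level $K/q$ is reached at some
\[
u_1\le\int_{K/q}^{d_0}\frac{dx}{S(x)}\le\frac8\mu\Big(d_0+\frac{\Lambda^2}K\Big)\le\frac{3L}4.
\]
The rest of the path has at most $k$ straight pieces, whose widths $\ell_i$ sum to $L-u_1\ge L/4$. Each piece starts with $d'\le K_2/q$ by (\ref{eq:slope}), so it changes $d$ by at most $K_2\ell_i/q-\ell_i^2/(2\Lambda)$. Since $d>0$ at the end, the Cauchy--Schwarz inequality yields
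\[
\frac{K+K_2L}q>\frac1{2\Lambda}\sum_i\ell_i^2\ge\frac{L^2}{32\Lambda k}.
\]
Thus $k>cq$ with $c=L^2/(32\Lambda(K+K_2L))$.\hfill$\square$

\section{\label{app:main}Proof of Theorem~\ref{thm:main}}

It suffices to treat $n=4pq$, since other orders are reached by adding fewer than $4p$ isolated vertices. By Proposition~\ref{prop:plane}, we may regard $g$ as a function of $(u,v)$. We first set $E=0$, keeping $G$ and $F$ as in Section~\ref{sec:full}, and then restore $E$ as a perturbation.

\subsection{The objective on the plane}

On type $(s,j)$, the core block $R$ acts as $\nu_{s,j}=1+su+\kappa_jv$. Abbreviate $\nu_\pm=\nu_{\pm1,0}$. A basis vector and its satellite together contribute $-\log(\nu_{s,j}-r_{s,j})$ to (\ref{eq:split}). Each hub has
\[
\pi=1-\frac{24a}{\nu_+}-\frac{6a}{\nu_-}=\frac{\det B}{\nu_+\nu_-},\qquad B=\begin{bmatrix}\nu_+-24a&12a\\12a&\nu_--6a\end{bmatrix}.
\]
Summing the contributions gives
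\begin{equation}
g=pq\,h_p+\sum_s\log\big[\nu_{s,0}(\nu_{s,0}-r_{s,0})\big]-2\log\det B,\qquad h_p=-\sum_{s,j}\omega_j\log(\nu_{s,j}-r_{s,j}).\label{eq:g}
\end{equation}
The function $h_p$ does not depend on $q$, and its Hessian is positive definite. The domain of $g$ is given by $B\succ0$ and $\nu_{s,j}>r_{s,j}$. The eigenvalues of $B$ are $\kappa_0d$ and $\kappa_0d+2\varrho(u)$, where
\begin{equation}
\varrho(u)=\sqrt{(u-9a)^2+144a^2},\qquad\theta(u)=\frac{15a+\varrho(u)-1}{\kappa_0},\qquad d=v-\theta(u).\label{eq:theta}
\end{equation}
Note that $\theta''>0$ and $|\theta'|\le1/\kappa_0$. If $d\ge0$, then the diagonal of $B$ is nonnegative, so (\ref{eq:r}) gives
\begin{equation}
\nu_{s,0}\ge6a,\qquad\nu_{s,0}-r_{s,0}\ge a/2.\label{eq:slack}
\end{equation}

\subsection{\label{app:benign}The matrix is benign}

In this subsection, $a$ and $p$ are fixed, $q\to\infty$, and the estimates are uniform in $b\in[a/p,a]$.

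\textbf{The solution.} At $(u,v)=(a,0)$ we have $\nu_{s,j}-r_{s,j}=1/H_{s,j}$. So the two partial derivatives of $h_p$ there are proportional to $\tr(I_q\otimes H)U$ and $\tr(I_q\otimes H)V$. Both vanish, since $I_q\otimes H$ is zero on $F$. Thus $(a,0)$ minimizes $h_p$.

For small $a$, this point is interior to $\dom g$. On a fixed small disc around it, $g/(pq)=h_p+O(1/q)$ in the $C^2$ norm. This remains true for any $E\in\mathcal A$ with $\|E\|\le1/q$, because such an $E$ only shifts each eigenvalue of $R$ by at most $1/q$. Hence
\[
(\hat u,\hat v)=(a,0)+O(1/q),\qquad\|E+\hat Y\|\le2a\quad\text{for large }q.
\]
On the boundary of the disc, $h_p$ exceeds its minimum by a fixed amount. By convexity of $g$, there is then a $c>0$, independent of $q$, such that
\begin{equation}
g(u,v)-g(\hat Y)\ge cn\qquad\text{whenever }u\le a/2.\label{eq:gap}
\end{equation}

\textbf{The norms.} The eigenvalues of $WW^T$ are the $r_{s,j}$, $48a$ and $12a$, so $\|W\|=\sqrt{48a}$. If $\|E+Y\|\le2a$, then $\|R^{-1}-I\|=O(a)$ and $\pi_l=1-O(a)$, with absolute constants. Writing $Z=R^{-1}W$ and $\Theta=\mathrm{diag}(1/\pi_l)$, formula (\ref{eq:split}) reads
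\[
X(Y)=\begin{bmatrix}R^{-1}+Z\Theta Z^T&-Z\Theta\\-\Theta Z^T&\Theta\end{bmatrix}.
\]
So $\|C-I\|$, $\|X(0)-I\|$ and $\|\hat X-I\|$ are all $O(\sqrt a)$, again with an absolute constant. We choose $a$ small enough to make them at most $\delta$.

\textbf{The signs.} Every satellite other than the hubs is attached along an eigenvector of $R$, so its edges are sign-consistent. For a hub, both $w$ and $R^{-1}w$ have positive entries at the solution, because the eigenvalues of $R$ lie in $[1-2a,1+2a]$. So the hub edges are sign-consistent too.

For the core edges, first take $E=0$. On an eigenspace with its own satellites, the core block of $\hat X$ acts as $1/(\nu_{s,j}-r_{s,j})$. On $\phi_+$ it acts as $1/\nu_++48a/(\pi\nu_+^2)$, and on $\phi_-$ as $1/\nu_-+12a/(\pi\nu_-^2)$. The block therefore equals
\[
I_q\otimes H'+c_+\phi_+\phi_+^T+c_-\phi_-\phi_-^T,
\]
where
\[
H'=H+O(1/q),\qquad c_+=48a-r_{1,0}+O(a^2),\qquad c_-=12a-r_{-1,0}+O(a^2).
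\]
The constants in $O(a^2)$ are absolute, so $c_+>c_->0$ for small $a$. Entries outside the $q$ diagonal blocks equal $(c_+\pm c_-)/N>0$. Entries within a diagonal block converge to those of $H$, and by (\ref{eq:H}) these are nonzero outside $F$.

So for large $q$, every core entry of $\hat X$ outside $F$ is nonzero, with a sign that does not depend on $b$. Give the off-diagonal entries of $E$ outside $F$ the opposite signs and a common magnitude. Then $E\in\mathcal A$. The solution depends continuously on $E$, so a small enough magnitude preserves its signs and ensures $\|E\|\le1/q$. By compactness, one choice of $E$ works for all $b\in[a/p,a]$. With Proposition~\ref{prop:plane}, this shows that $C$ is $\delta$-benign.

\subsection{\label{app:hyp}The hypotheses of Lemma~\ref{lem:jam}}

Now let $b=a$. Take $\theta$ from (\ref{eq:theta}), $L=a/2$, and $d_0=-\theta(0)=(1-30a)/\kappa_0$, so that the starting point in the lemma is the origin. We estimate the quantities $f_i,m_{ij},D_i$ of $h_p$ on the closure $\bar T$, with $a$ fixed and $p\to\infty$.

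On $\bar T$ we have $v=O(p^{-1/2})$ and $t_1=(1,0)+O(p^{-1/2})$. In particular, $T\subset\dom g$ for large $p$. The terms of $h_p$ with $j=\pm1$ converge, together with their derivatives, to
\begin{equation}
h_\infty=-\tfrac12\log(\beta_+^2-x_+^2)-\tfrac12\log(\beta_-^2-x_-^2),\qquad x_\pm=u-a\pm v,\qquad\beta_\pm=\frac{1-3a}{1\pm a}.\label{eq:hinf}
\end{equation}
Consider a point $(u,0)$ with $x=a-u\in[a/2,a]$. There,
\[
-\partial_uh_\infty=\sum_\pm\frac x{\beta_\pm^2-x^2}>0.
\]
The function $h_\infty$ is separable in $x_\pm$, so its Newton direction is
\[
\Delta x_\pm=x\,\frac{\beta_\pm^2-x^2}{\beta_\pm^2+x^2}.
\]
Since $\beta_+<\beta_-$, we have $0<\Delta x_+<\Delta x_-$, and therefore
\begin{equation}
\Delta u=\tfrac12(\Delta x_++\Delta x_-)>0,\qquad\Delta v=\tfrac12(\Delta x_+-\Delta x_-)<0.\label{eq:outward}
\end{equation}
So the limiting values of $f_1$, $D_1$ and $-D_2$ for these terms lie between positive constants that depend only on $a$.

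It remains to add the terms with $j=0$. They have weight $1/p$, and their arguments are at least $a/2$ by (\ref{eq:slack}). Also $|t_1^T\nabla\nu_{s,0}|\le2$ and $t_2^T\nabla\nu_{s,0}=\kappa_0\le\sqrt p$. So they change $f_1,f_2,m_{11},m_{12}$ by $O(p^{-1/2})$, and they add a number in $[0,8/a^2]$ to $m_{22}$. This last change does not affect $f_1$ or $D_2$, and it increases $D_1$ by a bounded amount. Consequently there is a $\mu>0$, depending only on $a$, such that for all large $p$,
\[
f_1>0,\qquad D_1>0,\qquad D_2<-\mu D_1\qquad\text{on }\bar T.
\]
Since $d_0\to0$, we can fix such a $p$ with $d_0<\mu L/16$.

By (\ref{eq:g})--(\ref{eq:slack}),
\[
\tfrac12g=\tfrac{pq}2\,h-\log d,\qquad h=h_p+O(1/q)\ \text{in }C^2\text{ on a fixed neighborhood of }\bar T.
\]
Restoring $E$ preserves this form, and changes $h$, $\theta$ (both in $C^2$) and $d_0$ by $O(1/q)$. The inequalities above are strict on a compact set. So for large $q$, the hypotheses of Lemma~\ref{lem:jam} hold with $pq/2$ in place of $q$, and with a $\Lambda$ independent of $q$. Halving $g$ does not change its Newton directions. Hence every admissible run has $u\le a/2$ for its first $\Omega(n)$ steps, and (\ref{eq:gap}) completes the proof.\hfill$\square$

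\section{\label{app:sparse}Graphs of bounded treewidth}

In both proofs, we reach all large orders $n$ by adding a bounded number of isolated vertices.

\subsection{Proof of Theorem~\ref{thm:book}}

Take the core $\{1,2,3,4\}$, with entry $\chi/2$ on each of the four edges between $\{1,2\}$ and $\{3,4\}$. The constant $\chi\in(0,1)$ is fixed below. Attach $q$ satellites to $\{1,2\}$ with $w=(2/3,2/3)$, and $q$ satellites to $\{3,4\}$ with $w=(1/2,-1/2)$.

A chordal embedding that omits $\{1,2\}$ or $\{3,4\}$ must join all $q$ satellites of that pair to each other. So for large $q$, these two edges form the unique minimum fill. The minimum degree ordering finds them, because it eliminates the satellites first. The embedding has treewidth three.

Let $u$ and $v$ be the two fill entries. Proposition~\ref{prop:split} gives
\begin{gather*}
g=q\,h_0-\log\big[(1-u)(1-v)(1+u)\big]-\log(v-\theta(u)),\\
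h_0=-\log\Big(1-\frac{8/9}{1+u}\Big)-\log\Big(1-\frac{1/2}{1-v}\Big),\qquad\theta(u)=\frac{\chi^2}{1+u}-1.
\end{gather*}
The origin is feasible, with $d_0=1-\chi^2$ and $\phi_{\max}\le g(0)=O(q)$. Each satellite is attached along an eigenvector of its $2\times2$ block. On the four core edges, $X(Y)$ equals $-\frac\chi2/((1+u)(1+v)-\chi^2)<0$. So $C$ is sign-consistent.

At the origin, $\nabla h_0=(-8,1)$ and $\nabla^2h_0=\mathrm{diag}(80,3)$. For $\chi=1$ we have $t_1=(1,-1)$ there, and so
\[
\theta''=2,\qquad f_1=9,\qquad D_1=24,\qquad D_2=-56.
\]
By continuity, there is a small $L>0$ such that
\[
\theta'',f_1,D_1>1,\qquad D_2<-2D_1,\qquad\nabla^2h_0\succ0,\qquad h_0>h_0(1/2,0)
\]
whenever $|u|\le L$, $|v|\le2L$ and $0\le1-\chi^2\le L$. Fix $\chi$ by $1-\chi^2=L/8$. Then $\bar T$ lies in this compact region. For large $q$, Lemma~\ref{lem:jam} applies with $\mu=2$ and $h=h_0+O(1/q)$, so the first $\Omega(q)$ iterates lie in $T$. On $T$, the function $g$ exceeds its value at the feasible point $(1/2,0)$ by $\Omega(q)$.\hfill$\square$

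\subsection{Proof of Theorem~\ref{thm:band}}

The matrix is a direct sum of one hard block and $m$ easy blocks, all of constant size. The objective is the sum of the block objectives, and each block follows its own Newton direction with the common step size.

\textbf{The easy block.} Take a core of two vertices, nonadjacent in $G$, and three satellites with $w=(\varepsilon,\varepsilon)$. Its objective is
\[
-\log(1-u^2)-3\log\Big(1-\frac{2\varepsilon^2}{1+u}\Big).
\]
For small $\varepsilon>0$, this block is $\delta$-benign by Proposition~\ref{prop:split}, and its Newton decrement $\lambda$ at the origin is small and positive. By self-concordance, the full step decreases the objective by at least $\lambda^2/2-O(\lambda^3)$. The line search asks for a decrease of $\gamma\lambda^2$. Since $\gamma<1/2$, we can fix $\varepsilon$ so that the full step exceeds this requirement by some $\varsigma>0$.

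\textbf{The hard block.} Use the matrices (\ref{eq:C}), with $b$ ranging over $[a/p,a]$. Let $(u^1,v^1)$ be the full Newton step of $h_p$ from the origin. For fixed $a$, we compare the two ends of the range as $p\to\infty$.
\begin{itemize}
\item If $b=a$, the estimates of Appendix~\ref{app:hyp} show that $u^1$ is bounded and that $v^1$ stays below a negative constant. So $1+u^1+\kappa_0v^1<0$ for large $p$, and the step ends outside the closure of the domain.
\item If $b=a/p$, then $r_{s,j}=(3+s)a+O(1/p)$. Since $\sum_j\omega_j\kappa_j=0$ and $\sum_j\omega_j|\kappa_j|\le2$, both $\partial_vh_p$ and $\partial_u\partial_vh_p$ are $O(1/p)$ at the origin. So $\kappa_0v^1\to0$. Also $u^1$ tends to the Newton step of $-\log((1-3a)^2-(u-a)^2)$, which lies in $(0,a)$. The step ends inside the domain for large $p$.
\end{itemize}
Fix such a $p$. As $q\to\infty$, the first Newton step of $g$ converges to that of $h_p$. So we can fix $q$ and $E$ such that both conclusions hold for $g$, and such that the block is $\delta$-benign for every $b$, as in Appendix~\ref{app:benign}. Let $n_0=4pq$.

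Let $\Gamma(b)\in\R\cup\{+\infty\}$ be the objective of this block after a full step from the origin. The step depends continuously on $b$, and the barrier (\ref{eq:split}) tends to infinity at the boundary of its domain. So $\Gamma$ is continuous as an extended-real function. It is finite at $a/p$ and infinite at $a$. For every large $m$, we can therefore choose $b$ with $\Gamma(b)=m\varsigma/2$.

\textbf{The run.} In the first iteration, the easy blocks pass the test at $\alpha=1$ with a total surplus of $m\varsigma$. The hard block fails it by $m\varsigma/2+O(1)$. So the full step is accepted.

The squared Newton decrement of the hard block is always at most its barrier parameter $n_0$. By convexity, each later step with $\alpha\le1$ lowers its objective by at most $n_0$. Hence
\[
g(Y_k)-g(\hat Y)\ge m\varsigma/2-n_0k-O(1)\qquad\text{for }k\ge1.
\]
At $k=0$, the easy blocks alone give a gap of $\Omega(m)$. Since $n=n_0+5m$, this proves (\ref{eq:lower}).\hfill$\square$

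\section{\label{app:path}Proof of Theorem~\ref{thm:path}}

We use the matrices of Appendix~\ref{app:main}, with $b=a$ and possibly a larger $p$. Write $y=(u,v)$ and $\bar g=g/(pq)$, and let
\[
\Omega=\{y\in\dom g:|y|\le R_0\}.
\]
The small radius $R_0\le a/2$ will depend only on $a$, as will the constants in $O(\cdot)$. The symbol $o(1)$ denotes a quantity that can be made uniformly small on $\Omega$ by choosing $p$ large and then $q$ large. The matrix $E$ only adds constants of size at most $1/q$ to the affine functions $\nu_{s,j}$. This affects none of the estimates below, so we suppress it.

By (\ref{eq:gap}), it suffices to show that leaving $\Omega$ takes at least a constant times $\sqrt q$ steps. We will show that the only way out is a channel along the boundary, with width of order $1/q$.

\subsection{Preliminaries}

Using (\ref{eq:g}), split $\bar g=h^\circ+\varphi$, where
\[
\varphi=-\frac{q-1}{pq}\sum_s\log(\nu_{s,0}-r_{s,0})-\frac2{pq}\log\det B.
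\]
By (\ref{eq:slack}) and (\ref{eq:hinf}), $h^\circ=h_\infty+o(1)$ in the $C^3$ norm on $\Omega$. The function $pq\,\varphi$ is the negative log-determinant of an affine matrix function of order $2q+2$. Hence
\begin{equation}
\nabla\varphi\,\nabla\varphi^T\preceq\frac3p\,\nabla^2\varphi.\label{eq:barrier}
\end{equation}

Let $M=\nabla^2h_\infty(0)$ and $f=-\nabla h_\infty(0)$, so that $\nabla\bar g(0)=-f+o(1)$. From Appendix~\ref{app:hyp} we know that $f_1>0$, and by (\ref{eq:outward}) the second component of $M^{-1}f$ is negative. So we can fix a small $\varepsilon\in(0,1/2]$, depending only on $a$, for which $\zeta=(\varepsilon,1)$ and $\xi=M^{-1}\zeta$ satisfy
\[
\xi^Tf<0,\qquad\xi_2>0,\qquad\varepsilon|f_2|\le f_1/2.
\]
In particular, $\xi^T\nabla\bar g(0)\ge c_0$ for some $c_0>0$ depending only on $a$.

For large $p$, the numbers $\xi'_s=s\xi_1+\kappa_0\xi_2$ are positive. We have
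\[
\xi^T\nabla\varphi=-\frac{q-1}{pq}\sum_s\frac{\xi'_s}{\nu_{s,0}-r_{s,0}}-\frac2{pq}\,\tr\big(B^{-1}\mathrm{diag}(\xi'_1,\xi'_{-1})\big).
\]
This function is concave, because matrix inversion is convex on positive definite matrices. By (\ref{eq:slack}) and $\lambda_{\min}(B)=\kappa_0d$, it also satisfies
\begin{equation}
0\ge\xi^T\nabla\varphi\ge-o(1)-\frac{4\xi_2}{pq\,d}.\label{eq:force}
\end{equation}

\subsection{An invariant}

Define $\Psi(y)=\xi^T(\nabla\bar g(y)-\nabla\bar g(0))$. At $y\in\Omega$, let $\Delta$ be the direction in (\ref{eq:path}) with parameter $\tau\in[0,1]$. Then
\[
\nabla\Psi(y)^T\Delta=-\xi^T\big(\nabla\bar g(y)-\tau\nabla\bar g(0)\big)\le-\Psi(y)-(1-\tau)c_0.
\]
Next, we bound $|\Delta|$. The Hessian $\nabla^2\bar g\succeq\nabla^2h^\circ$ is bounded below by a positive constant depending only on $a$. Moreover,
\[
|\nabla h^\circ(y)-\tau\nabla\bar g(0)|=O(1-\tau+R_0)+o(1),
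\]
and (\ref{eq:barrier}) gives $|(\nabla^2\bar g)^{-1}\nabla\varphi|=o(1)$. So $|\Delta|=O(1-\tau+R_0)$.

Suppose that $0\le\alpha\le1$ and $y+\alpha\Delta\in\Omega$, so that $\alpha|\Delta|\le2R_0$. Apply Taylor's theorem to $\xi^T\nabla h^\circ$, and concavity to $\xi^T\nabla\varphi$. This gives
\begin{align*}
\Psi(y+\alpha\Delta)&\le\Psi(y)+\alpha\nabla\Psi(y)^T\Delta+O(\alpha^2|\Delta|^2)\\
&\le(1-\alpha)\Psi(y)+\alpha\big[-(1-\tau)c_0+O(R_0(1-\tau))+O(R_0^2)\big].
\end{align*}
If $R_0$ is small, then the bracket is at most $K_0R_0^2$, where $K_0$ depends only on $a$.

Join consecutive iterates by segments, and stop the path when it first reaches $|y|=R_0$. Since $\Psi(0)=0$, induction shows that $\Psi\le K_0R_0^2$ at every point of this path. On the other hand, Taylor's theorem and (\ref{eq:force}) give
\[
\Psi(y)\ge\zeta^Ty-O(R_0^2)-o(1)-\frac{4\xi_2}{pq\,d}.
\]
Choose $R_0$ small, and then $p$ and $q$ large. Every point of the path then satisfies $\zeta^Ty\le\varepsilon R_0/20+4\xi_2/(pq\,d)$. So, for a constant $K$ independent of $q$,
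\begin{equation}
\varepsilon u+v\le\varepsilon R_0/10\qquad\text{or}\qquad d\le K/q.\label{eq:alt}
\end{equation}

\subsection{Counting the steps}

The first alternative in (\ref{eq:alt}) can hold only near the origin. Indeed, feasibility gives $v\ge-o(1)$. By convexity, the whole path satisfies $g\le g(0)$, and hence $\nabla\bar g(0)^Ty\le0$. This gives $f^Ty\ge-o(1)$, and so $\varepsilon u\ge-|v|/2-o(1)$. Together with $\varepsilon u+v\le\varepsilon R_0/10$, these inequalities imply
\[
|v|\le\varepsilon R_0/5+o(1),\qquad|u|\le R_0/10+o(1),
\]
and thus $|y|<R_0/2$.

To reach $|y|=R_0$, the path must therefore cross the annulus $R_0/2\le|y|\le R_0$ inside the channel $0<d\le K/q$. In this channel $v=o(1)$, so $u$ changes by at least $R_0/3$ during the crossing.

For fixed $p$, we have $\theta''\ge\vartheta$ on $[-R_0,R_0]$, with $\vartheta>0$ independent of $q$. On a feasible segment whose $u$-coordinates span a length $\ell$, the value of $d$ at the midpoint exceeds $\vartheta\ell^2/8$. So every segment in the channel has $\ell\le\sqrt{8K/(\vartheta q)}$. The crossing takes at least $\frac{R_0}3\sqrt{\vartheta q/(8K)}$ steps, which is a constant multiple of $\sqrt n$.\hfill$\square$

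\end{document}
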